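\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dF}{\nabla\mathbf{F}}
\newcommand{\tW}{\widetilde{\mathbf{W}}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}
\title{A Short Convergence Proof for Decentralized SGD with Unreliable Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soft-DSGD is a decentralized stochastic gradient descent (SGD) method for networks that drop packets. Ye, Liang, and Li introduced it and gave a non-convex convergence bound whose rate matches that of decentralized SGD over reliable links. Their proof expands the iterates into products of random matrices and then untangles two coupled sums over time. We give a short, self-contained proof. The root-mean-square disagreement among the devices obeys a monotone scalar recursion, so it never exceeds the fixed point of that recursion. The usual descent inequality then completes the argument. The result is a sharper bound, valid on a larger range of learning rates, from which the original one follows by elementary algebra. The printed statement needs a factor of two restored and its summation index shifted, and we show by example that both corrections are necessary.
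\end{abstract}

\section{Introduction}

Edge devices can train a common model without a server by alternating local stochastic gradient steps with peer-to-peer averaging. For smooth non-convex objectives, $N$ devices, and $T$ iterations, this decentralized SGD attains the rate $\mathcal{O}(1/\sqrt{NT})$ for large $T$ \cite{lian}. Wireless links, however, lose packets. Training with random losses was analyzed for parameter servers in \cite{cyu}. For peer-to-peer networks, Ye, Liang, and Li \cite{ye} proposed Soft-DSGD, in which a device substitutes its own parameters for those that fail to arrive. Their main theorem is an explicit bound showing that the rate survives the losses.

The main task in such a proof is to control the disagreement among the devices. In \cite{ye}, much as in \cite{lian,cyu}, the disagreement is written as a sum of all past gradients multiplied by products of mixing matrices. The cross terms are estimated in a double sum, and the order of summation is exchanged. The resulting bound contains the gradient norms that the theorem is meant to control, and these have to be absorbed at the end.

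A shorter route is known when mixing preserves the average exactly. One derives a recursion for the squared disagreement, using Young's inequality with a parameter fitted to the spectral gap, and then solves or sums that recursion \cite{koloskova,liwai}. A recent refinement makes use of the whole spectrum of the mixing matrix \cite{takezawa}. These results do not cover Soft-DSGD, where lost packets move the average. That movement is tracked for a different protocol in \cite[Prop.~A.6]{feng}. We know of no other proof of the bound in \cite{ye}.

In this paper, the disagreement is bounded by a single induction. We measure it in a seminorm that ignores any vector common to all devices, so the global gradient never enters the estimate. The triangle inequality shows that one iteration maps a certain ball of this seminorm into itself. No recursion is unrolled or summed, and no gradient term is absorbed. The only sum over time is the telescoping sum familiar from centralized SGD.

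The ingredients have clear precedents. Gradients are centered before being estimated in \cite[Lemma~2]{hyu}, and this is combined with an unsquared disagreement in \cite[App.~C]{flynn}. Larsson and Michelusi \cite{larsson} compare a root-mean-square error with the root of a quadratic equation, in their case for the distance to a fixed point under strong convexity. We apply that device to the disagreement, where convexity is not needed. The second-moment contraction of random averaging comes from \cite{boyd}, and the drift of the average is studied in \cite{frasca}. The descent step is standard \cite{lian}. Our contribution is to combine these ideas into a short proof that retains the constants and the full learning-rate range of \cite{ye}. None of the cited results is assumed.

Section~\ref{sec:opt} fixes the problem and the notation, and Section~\ref{sec:alg} recalls Soft-DSGD. Section~\ref{sec:conv} states the results and compares them with the printed theorem. Section~\ref{sec:end} concludes, and the Appendix contains the proofs.

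\section{Decentralized Optimization}\label{sec:opt}

\subsection{Problem Setting}
The $N$ devices seek to minimize
\begin{equation*}
f(\bx):=\frac1N\sum_{i=1}^N f_i(\bx),\qquad f_i(\bx):=\E_{\xi_i\sim\mathcal{D}_i}F_i(\bx,\xi_i),
\end{equation*}
over $\bx\in\mathbb{R}^d$, where $\mathcal{D}_i$ is the data of device $i$. The optimal value $f^*$ is finite. At time $t$, device $i$ holds parameters $\bx_i^{(t)}$, draws a fresh mini-batch $\xi_i^{(t)}$ independently of the other devices and of the past, and computes $\bg_i^{(t)}:=\nabla F_i(\bx_i^{(t)},\xi_i^{(t)})$. All devices start from the same point $\bx_0$.

\subsection{Notation}
The $N\times d$ matrices $\bX_t$, $\bG_t$, and $\dF_t$ have $i$-th rows $\bx_i^{(t)}$, $\bg_i^{(t)}$, and $\nabla f_i(\bx_i^{(t)})$. The averages of their rows are $\bar\bx_t$, $\bar\bg_t$, and $\bh_t$, respectively. Let $\one$ be the all-ones vector and $\bJ:=\frac1N\one\one^T$. For a random $N\times d$ matrix $\bZ$, put
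\begin{equation*}
\rms{\bZ}:=\Big(\frac1N\E\|\bZ\|_F^2\Big)^{1/2},\quad S(\bZ):=\rms{(\mathbf{I}-\bJ)\bZ}.
\end{equation*}
We call $S$ the \emph{spread}. For example, $S(\bX_t)^2=\frac1N\sum_i\E\|\bx_i^{(t)}-\bar\bx_t\|^2$. The spread satisfies the triangle inequality. Since $\mathbf{I}-\bJ$ is an orthogonal projection that annihilates $\one$,
\begin{equation}\label{eq:proj}
S(\bZ)\le\rms{\bZ-\one\mathbf{c}^T}\quad\text{for every random }\mathbf{c}\in\mathbb{R}^d.
\end{equation}

\section{Soft-DSGD}\label{sec:alg}

\subsection{Unreliable Communications}
A parameter sent from device $j$ to device $i$ arrives with probability $p_{j,i}$, and $p_{i,i}:=0$. The mask $\mathbf{m}_{j\to i}^{(t)}\in\{0,1\}^d$ records which coordinates arrive in round $t$. The mixing matrix $\bW=[w_{i,j}]$ is symmetric, with $0\le w_{i,j}\le1$ and $\bW\one=\one$.

\subsection{Algorithm}
With learning rate $\gamma>0$, one iteration of Soft-DSGD \cite{ye} is
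\begin{align}
\by_i^{(t)}&=\bx_i^{(t)}-\gamma\bg_i^{(t)},\label{eq:sgd}\\
\bx_i^{(t+1)}&=\by_i^{(t)}+\sum_{j\ne i}w_{i,j}\,\mathbf{m}_{j\to i}^{(t)}\odot\big(\by_j^{(t)}-\by_i^{(t)}\big),\label{eq:mix}
\end{align}
where $\odot$ is the entrywise product. We write $\bY_t:=\bX_t-\gamma\bG_t$ and $\bar\by_t:=\bar\bx_t-\gamma\bar\bg_t$.

Step \eqref{eq:mix} multiplies each column of $\bY_t$ by a random matrix $\tW$. Its off-diagonal entries are $w_{i,j}m_{j\to i}$, where $m_{j\to i}$ is the mask entry for that column, and its diagonal is determined by $\tW\one=\one$. The network enters the analysis through
\begin{align}
\rho&:=\lambda_{\max}\big(\overline{\bW^2}-\bJ\big),\qquad \overline{\bW^2}:=\E\{\tW^T\tW\},\label{eq:rho}\\
\kappa&:=2\max_i\sum_{j}w_{i,j}^2\,p_{i,j}(1-p_{i,j}).\label{eq:kappa}
\end{align}
We have $\rho\ge0$ because $\one^T(\overline{\bW^2}-\bJ)\one=0$.

\section{Convergence Analysis}\label{sec:conv}

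\subsection{Assumptions}
The following hypotheses are those used in \cite{ye}, and they are in force throughout.

\textbf{Assumptions on functions.}
\begin{itemize}
\item \textbf{(Smoothness).} Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$.
\item \textbf{(Bounded variance).} For all $\bx$ and $i$,
\begin{align*}
\E\|\nabla F_i(\bx,\xi_i)-\nabla f_i(\bx)\|^2&\le\sigma^2,\\
\frac1N\sum_{j=1}^N\|\nabla f_j(\bx)-\nabla f(\bx)\|^2&\le\zeta^2,
\end{align*}
where $\sigma,\zeta\ge0$.
\item \textbf{(Unbiasedness).} $\E\nabla F_i(\bx,\xi_i)=\nabla f_i(\bx)$.
\end{itemize}

\textbf{Assumptions on the network.}
\begin{itemize}
\item \textbf{(Symmetry).} $p_{i,j}=p_{j,i}$.
\item \textbf{(Independence and stability).} The $p_{i,j}$ do not change with time. Masks of different directed links or different rounds are independent, and the masks are independent of the mini-batches.
\end{itemize}

Coordinates within one mask may be dependent, as happens when they share a packet. By induction all iterates are square integrable, so every expectation below is finite.

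\subsection{Soft Consensus and the Spread}
The first lemma describes one round of communication.

\textbf{Lemma 1.} \textit{For every $t\ge0$, we have $\E\{\bar\bx_{t+1}\mid\bX_t,\bY_t\}=\bar\by_t$ and}
\begin{align}
S(\bX_{t+1})&\le\sqrt\rho\,S(\bY_t),\label{eq:contract}\\
\E\|\bar\bx_{t+1}-\bar\by_t\|^2&\le\frac{2\kappa}{N}S(\bY_t)^2.\label{eq:drift}
\end{align}

\textbf{Remark 1.} Lost packets add zero-mean noise to the average model. Lemma~2 of \cite{ye} asserts \eqref{eq:drift} without the factor $2$, but \eqref{eq:drift} is an equality when $N=2$. The theorem below keeps the $\kappa$-terms of \cite{ye} in spite of this.

Now put $q:=\sqrt\rho\,(1+\gamma L)$. When $q<1$, let $v$ be the unique nonnegative root of the quadratic equation
\begin{equation}\label{eq:v}
v^2=(qv+\zeta)^2+\sigma^2.
\end{equation}

\textbf{Lemma 2.} \textit{If $q<1$, then for every $t\ge0$,}
\begin{equation*}
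S(\bX_t)\le\gamma\sqrt\rho\,v\qquad\text{and}\qquad S(\bY_t)\le\gamma v.
\end{equation*}

\textbf{Remark 2.} This lemma replaces the whole expansion into matrix products in \cite{ye}. It holds at each time and does not involve $\nabla f(\bar\bx_t)$, because a gradient shared by all devices moves them together.

\subsection{Convergence}
Define
\begin{gather*}
A_T:=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar\bx_t)\|^2,\quad
\Delta_T:=f(\bx_0)-\E f(\bar\bx_T),\\
B:=\frac{2\sigma^2\rho}{1-\rho}+\frac{6\zeta^2\rho}{(1-\sqrt\rho)^2},\qquad
D:=\frac{6\gamma^2L^2\rho}{(1-\sqrt\rho)^2}.
\end{gather*}
Part (a) below is what the two lemmas give directly. Part (b), a consequence of (a), is the main theorem of \cite{ye}.

\textbf{Theorem (Convergence of Soft-DSGD).} \textit{Let $T\ge1$.}

\textit{(a) If $\gamma L\le1$ and $q<1$, then}
\begin{equation}\label{eq:a}
A_T\le\frac{2\Delta_T}{\gamma T}+\frac{\gamma L}{N}\big(\sigma^2+2\kappa v^2\big)+\gamma^2L^2\rho v^2.
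\end{equation}

\textit{(b) If $\gamma L\le\min\{1,(\rho^{-1/2}-1)/4\}$, where $0^{-1/2}:=\infty$, then}
\begin{align}
A_T\le{}&\Big(\frac{2\Delta_T}{\gamma T}+\frac{\gamma L}{N}\big(\sigma^2+2\kappa\sigma^2+6\kappa\zeta^2\big)\Big)\frac{1-D}{1-2D}\nonumber\\
&+\Big(L^2+\frac{2L\kappa}{\gamma N}+\frac{2(3N+1)L^3\gamma\kappa}{N}\Big)\frac{\gamma^2B}{1-2D}.\label{eq:b}
\end{align}

The condition $q<1$ reads $\gamma L<\rho^{-1/2}-1$. Thus the network-dependent limit on the learning rate is four times larger in (a) than in (b).

\textbf{Corollary.} \textit{If $\gamma=\sqrt{N/T}$ satisfies the condition in (b), then}
\begin{equation*}
A_T=\mathcal{O}\Big(\frac1{\sqrt{NT}}\Big)+\mathcal{O}\Big(\frac NT\Big),
\end{equation*}
\textit{with constants depending only on $L$, $\sigma$, $\zeta$, $\rho$, and $f(\bx_0)-f^*$. The same holds for the average over $t=1,\dots,T$.}

\textbf{Consistency with the printed theorem.} The inequality displayed in the arXiv version of \cite{ye} averages over $t=1,\dots,T$ and has $\Delta_T$ in place of $2\Delta_T$. The factor $2$ arises in the derivation there and is later dropped. In its printed form the inequality is false, and both corrections are needed.

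To see this, take $\bW=\bJ$, perfect links, exact gradients, and $f_i=f$ for all $i$. Then $\rho=\kappa=0$, the constant $\sigma$ may be arbitrarily small, and Soft-DSGD is gradient descent. Let $d=L=\gamma=T=x_0=1$.
\begin{itemize}
\item Let $f(x)=-x^2/2$ on $[-2,2]$, extended to a $1$-smooth function that is bounded below. Then $x_1=2$ and $|f'(x_1)|^2=4>3=2\Delta_1$. So the range $1,\dots,T$ fails, with or without the factor $2$.
\item Let $f(x)=x^2/2$. Then $|f'(x_0)|^2=1=2\Delta_1$. So on the range $0,\dots,T-1$ the factor $2$ cannot be lowered.
\end{itemize}

Every other constant in \eqref{eq:b} is as printed. In three places where \cite{ye} is not consistent with itself, we follow its proofs.
\begin{enumerate}
\item The left side of the bound carries an expectation, and the norms in the variance assumption are squared.
\item The matrix $\overline{\bW^2}$ is the second moment \eqref{eq:rho}, as in the appendix of \cite{ye}. The entrywise formula in Lemma~1 there omits the term $-2w_{i,j}^2p_{i,j}(1-p_{i,j})$ off the diagonal.
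\item The constant \eqref{eq:kappa} is the one in Lemma~2 of \cite{ye}, whereas the theorem there has $w_{i,j}$ in place of $w_{i,j}^2$. Since $w_{i,j}^2\le w_{i,j}$ and the right side of \eqref{eq:b} is nondecreasing in $\kappa$, our statement implies that version too.
\end{enumerate}

\section{Conclusion}\label{sec:end}
Under Soft-DSGD, the root-mean-square distance from the local models to their average stays below a fixed radius of order $\gamma$. The average therefore performs SGD with a bias of order $\gamma$ and a variance of order $1/N$. This proves the convergence theorem of Ye, Liang, and Li, in corrected form and with a sharper bound, from estimates that each concern a single iteration.

\appendix

\subsection{Proof of Lemma 1}
\begin{proof}
Condition on $\bX_t$ and $\bY_t$, and write one column of $\bY_t$ as $\bar y\one+\bz$ with $\one^T\bz=0$. The corresponding column of $\bX_{t+1}$ is $\bar y\one+\tW\bz$, and
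\begin{equation*}
\E\|\tW\bz\|^2=\bz^T\big(\overline{\bW^2}-\bJ\big)\bz\le\rho\|\bz\|^2.
\end{equation*}
Sum over the columns, take expectations, and apply \eqref{eq:proj} with $\mathbf{c}=\bar\by_t$. This gives \eqref{eq:contract}.

By \eqref{eq:mix}, the average of the column changes by
\begin{equation*}
\frac1N\sum_{i\ne j}w_{i,j}m_{j\to i}(z_j-z_i).
\end{equation*}
The means of the terms $(i,j)$ and $(j,i)$ cancel, so this change has mean zero. The terms are independent. With the symmetric weights $c_{i,j}:=w_{i,j}^2p_{i,j}(1-p_{i,j})$, the variance is therefore
\begin{equation*}
\frac1{N^2}\sum_{i,j}c_{i,j}(z_j-z_i)^2\le\frac4{N^2}\sum_{i,j}c_{i,j}z_i^2\le\frac{2\kappa}{N^2}\|\bz\|^2.
\end{equation*}
Summing over the columns and taking expectations gives \eqref{eq:drift}.
\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
Let $\bH_t$ have rows $\nabla f_i(\bar\bx_t)$. Then $S(\bH_t)\le\zeta$ by assumption, and $\rms{\dF_t-\bH_t}\le L\,S(\bX_t)$ by smoothness. By the triangle inequality and \eqref{eq:proj},
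\begin{equation*}
S(\dF_t)\le L\,S(\bX_t)+\zeta.
\end{equation*}
The noise $\bG_t-\dF_t$ has mean zero given $\bX_t$, so
\begin{align*}
S(\bY_t)^2&=S(\bX_t-\gamma\dF_t)^2+\gamma^2S(\bG_t-\dF_t)^2\\
&\le\big((1+\gamma L)S(\bX_t)+\gamma\zeta\big)^2+\gamma^2\sigma^2.
\end{align*}
If $S(\bX_t)\le\gamma\sqrt\rho\,v$, this gives $S(\bY_t)\le\gamma v$ by \eqref{eq:v}, and then $S(\bX_{t+1})\le\gamma\sqrt\rho\,v$ by \eqref{eq:contract}. The induction starts from $S(\bX_0)=0$.
\end{proof}

\subsection{Proof of Theorem}
\begin{proof}
(a) Split the step of the average model as
\begin{equation*}
\bar\bx_{t+1}-\bar\bx_t=-\gamma\bh_t-\gamma(\bar\bg_t-\bh_t)+(\bar\bx_{t+1}-\bar\by_t).
\end{equation*}
The second term has mean zero given $\bX_t$, and its second moment is at most $\gamma^2\sigma^2/N$ because the devices sample independently. By Lemmas 1 and 2, the third term has mean zero given $(\bX_t,\bY_t)$, and its second moment is at most $2\kappa\gamma^2v^2/N$. In particular, the three terms are orthogonal in mean square. Put $V:=(\sigma^2+2\kappa v^2)/N$. The $L$-smoothness of $f$ and the condition $\gamma L\le1$ give
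\begin{align*}
&\E f(\bar\bx_{t+1})-\E f(\bar\bx_t)\\
&\le-\gamma\E\langle\nabla f(\bar\bx_t),\bh_t\rangle+\frac{\gamma^2L}{2}\big(\E\|\bh_t\|^2+V\big)\\
&\le\frac\gamma2\Big(\E\|\bh_t-\nabla f(\bar\bx_t)\|^2-\E\|\nabla f(\bar\bx_t)\|^2+\gamma LV\Big).
\end{align*}
By Jensen's inequality, smoothness, and Lemma 2,
\begin{equation*}
\E\|\bh_t-\nabla f(\bar\bx_t)\|^2\le L^2S(\bX_t)^2\le\gamma^2L^2\rho v^2.
\end{equation*}
Summing over $t=0,\dots,T-1$ and dividing by $\gamma T/2$ proves \eqref{eq:a}.

(b) It remains to bound the number $v$ in terms of $B$ and $D$. Put $r:=\sqrt\rho$ and $s:=\gamma Lr/(1-r)$. The hypothesis gives $r<1$ and $s\le1/4$. Hence $D=6s^2\le3/8$ and $q=r+s(1-r)<1$, so (a) applies.

With $u:=rv$ and $e:=\gamma Lu+\zeta$, equation \eqref{eq:v} reads $v^2=(u+e)^2+\sigma^2$. Thus $u+e\le v$, and
\begin{equation*}
(1-\rho)v^2=e(2u+e)+\sigma^2\le(1+r)ve+\sigma^2.
\end{equation*}
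Multiply by $\rho/(1-\rho)$ and use $bu\le u^2/12+3b^2$ with $b=r\zeta/(1-r)$:
\begin{equation*}
u^2\le su^2+\frac{r\zeta}{1-r}\,u+\frac{\rho\sigma^2}{1-\rho}\le\Big(s+\frac1{12}\Big)u^2+\frac B2.
\end{equation*}
Since $s\le\frac1{20}+5s^2$, we have $\frac{11}{12}-s\ge\frac{13}{15}-5s^2\ge\frac67(1-D)$. Therefore
\begin{equation}\label{eq:u}
\rho v^2=u^2\le\frac7{12}\cdot\frac{B}{1-D}.
\end{equation}
The Cauchy--Schwarz inequality with weights $\frac7{12}+\frac1{12}+\frac13=1$ now gives
\begin{align}
v^2&=\sigma^2+(u+\gamma Lu+\zeta)^2\nonumber\\
&\le\sigma^2+\tfrac{12}{7}u^2+12\gamma^2L^2u^2+3\zeta^2\nonumber\\
&\le\sigma^2+3\zeta^2+(1+7\gamma^2L^2)\frac{B}{1-D}.\label{eq:vb}
\end{align}
Substituting \eqref{eq:u} and \eqref{eq:vb} into \eqref{eq:a} yields
\begin{align*}
A_T\le{}&\frac{2\Delta_T}{\gamma T}+\frac{\gamma L}{N}\big(\sigma^2+2\kappa\sigma^2+6\kappa\zeta^2\big)\\
&+\Big(L^2+\frac{2L\kappa}{\gamma N}+\frac{14L^3\gamma\kappa}{N}\Big)\frac{\gamma^2B}{1-D}.
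\end{align*}
The right side is nonnegative because $A_T$ is, so the inequality persists when that side is multiplied by $(1-D)/(1-2D)\ge1$. Finally, $14\le2(3N+1)$ for $N\ge2$, and $\kappa=0$ for $N=1$. This proves \eqref{eq:b}.
\end{proof}

\subsection{Proof of Corollary}
\begin{proof}
We have $\kappa\le1/2$ by \eqref{eq:kappa}, and $v^2\le\sigma^2+3\zeta^2+13B$ by \eqref{eq:vb}. For $\gamma=\sqrt{N/T}$, inequality \eqref{eq:a} gives
\begin{equation*}
A_T\le\frac{2(f(\bx_0)-f^*)+L(\sigma^2+v^2)}{\sqrt{NT}}+\frac{N}{T}L^2\rho v^2.
\end{equation*}
With the same $\gamma$, this right side also bounds $A_{T+1}$, and the average over $t=1,\dots,T$ is at most $2A_{T+1}$.
\end{proof}

\end{document}
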